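\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,xcolor,hyperref}
\usepackage[framemethod=TikZ]{mdframed}
\mdfsetup{backgroundcolor=black!5,roundcorner=4pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{result}{Result}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[1]{\langle #1\rangle}

\title{Dense Embeddings and the Dimension Complexity of Sparse Disjunctions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dense retrieval replaces sparse bags of words by short vectors. We ask how short these vectors can be under the basic rule of keyword search: a document of at most $s$ words matches a query of at most $q\le s$ words if the two share a word. In learning theory this is the dimension complexity, or sign-rank, of $q$-variable disjunctions on $s$-sparse examples. For a vocabulary of $n$ words, random projection gives dimension $O(q^2s\log n)$, while the known lower bounds are only about linear in $s$.

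We prove that dimension $\Omega(q^2s/\log^{10}s)$ is necessary whenever $n\ge(qs)^3$, with no assumption on the margin, the precision, or the encoders. For polynomial vocabularies above this size, random projection is therefore optimal up to logarithmic factors. We also show that for all sufficiently large vocabularies the optimal dimension is \emph{exactly} $2\binom{q+s}{q}-1$.
\end{abstract}

\section{Introduction}

Texts, shopping baskets and user profiles are naturally described by a few items from a large vocabulary. Classical search engines work directly with these sparse descriptions. A dense retriever instead maps each query $x$ and each document $y$ to vectors $u(x),v(y)\in\R^d$, and scores the pair by their inner product \cite{dpr}. The dimension $d$ governs the cost of storage and search, and it limits the relevance relations that can be expressed \cite{luan,weller}.

We study keyword matching. A \emph{query} is a set of at most $q$ words from $[n]$, and a \emph{document} is a set of at most $s$ words. Let $d(n,q,s)$ be the least dimension in which there are maps $u,v$ satisfying
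\begin{equation}\label{eq:def}
\ip{u(x),v(y)}>0\ \text{ if } x\cap y=\emptyset,\qquad \ip{u(x),v(y)}<0\ \text{ if } x\cap y\neq\emptyset .
\end{equation}
Negating $u$ gives the matching documents positive scores. The maps are arbitrary, so a lower bound applies to every architecture and training method. Equivalently, $d(n,q,s)$ is the least number of features that makes all monotone disjunctions of at most $q$ variables linearly separable on $s$-sparse inputs. By symmetry we assume $q\le s$.

For one-word queries, polynomial interpolation gives dimension $2s+1$ regardless of $n$ \cite{afr}. For longer queries, Luan et al.\ \cite{luan} analyzed random projections of the bag of words, and the sharpest bound of this kind is $O(q^2s\log n)$ \cite{bbkp}. This leaves open whether a learned encoder can do much better. Could dimension close to $s$ suffice for long queries too? And what happens when the vocabulary is unbounded? We answer both questions. Formal statements appear in Section~\ref{sec:results}, and Table~\ref{tab} compares them with earlier bounds.

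\begin{mdframed}
\begin{result}
Once the vocabulary has $(qs)^3$ words, every embedding for keyword matching has dimension at least $q^2s/\mathrm{polylog}(s)$.
\end{result}
\end{mdframed}

When queries and documents both have $k$ words, the dimension is thus about $k^3$ for polynomial vocabularies of size at least $k^6$, although each input can be written with $O(k\log k)$ bits. As the vocabulary grows the dimension grows further, and it eventually reaches a limit that we determine.

\begin{mdframed}
\begin{result}
Dimension $2\binom{q+s}{q}-1$ suffices for every vocabulary, and for large vocabularies no smaller dimension does.
\end{result}
\end{mdframed}

\begin{table}[h]
\centering\small
\begin{tabular}{lccc}
\toprule
Vocabulary & Earlier lower bound & Earlier upper bound & \textbf{This paper}\\
\midrule
$(qs)^3\le n\le\mathrm{poly}(s)$ & $\tilde\Omega(s)$ & $O(q^2s\log n)$ \cite{bbkp} & $\tilde\Theta(q^2s)$\\
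$n\to\infty$ & $\tilde\Omega(s)$ & $2^{O(q+s)}$ \cite{ghis} & exactly $2\binom{q+s}{q}-1$\\
\bottomrule
\end{tabular}
\caption{Bounds on $d(n,q,s)$ for $q\le s$. Tildes hide factors polylogarithmic in $s$.}\label{tab}
\end{table}

\section{Related Work}

\noindent\textbf{Dimension complexity.} Ben-David, Eiron and Simon \cite{bes} studied the limits of embedding concept classes into halfspaces. The bound $d(n,1,s)\le 2s+1$ is due to Alon, Frankl and R\"odl \cite{afr}, and it is tight for large $n$ \cite{amy}. G\"o\"os et al.\ \cite{ghis} proved that $k$-Hamming Distance has sign-rank $2^{O(k)}$, which implies $d(n,q,s)\le2^{O(q+s)}$.

The standard lower bound methods are discussed in \cite{hhp}. For our problem, VC dimension and counting cannot give more than $O(s\log n)$, the description length of an input. Forster's spectral bound \cite{forster} cannot exceed the inverse margin, which is $O(\sqrt{qs})$. We know of no earlier lower bound that exceeds $s$ by more than logarithmic factors.

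\paragraph{Capacity of dense retrievers.} Weller et al.\ \cite{weller} give dimension lower bounds for retrieving all $k$-subsets of a corpus with a prescribed margin. Agarwal et al.\ \cite{agarwal} separate single-vector from multi-vector retrieval, using a pattern matrix on $4m^3$ variables that needs single-vector dimension $2^{\Omega(m)}$. The best upper bound for our problem comes from the following refinement of the random projection argument of \cite{bes}.

\begin{theorem}[Bangachev et al.\ \cite{bbkp}]\label{thm:bbkp}
Suppose an $N_1\times N_2$ sign matrix is realized by unit vectors whose inner products all have absolute value at least $m$. Then it is realized in dimension $O(m^{-2}\log\min(N_1,N_2))$.
\end{theorem}

The vectors $(\one_x,1/\sqrt2)$ and $(-\one_y,1/\sqrt2)$ satisfy \eqref{eq:def}, and after normalization they have $m\ge1/(3\sqrt{qs})$. There are at most $(n+1)^q$ queries, so $d(n,q,s)=O(q^2s\log n)$. We show next that dropping the margin altogether saves only logarithmic factors.

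\section{Theoretical Results}\label{sec:results}

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. Logarithms are in base $2$. A tuple of words stands for the set of its entries, and two tuples \emph{meet} if they share a word.

\begin{theorem}[Random Projection Is Nearly Optimal]\label{thm:poly}
If $1\le q\le s$, $s\ge2$ and $n\ge(qs)^3$, then $d(n,q,s)\gtrsim q^2s/\log^{10}s$.
\end{theorem}

Condition \eqref{eq:def} says nothing about the sizes of the scores. We gain control of them by fixing some words and averaging over others. Let $U:[N]^q\to\R^r$ and $V:[N]^s\to\R^r$ take values in the unit ball. Put $F(x,y)=\ip{U(x),V(y)}$, and let $\mu=\E F(x,y)$ for independent uniform $x,y$. We call the pair $(U,V)$ \emph{flat} if
\[
\mu\ge\frac1{2r},\qquad F(x,y)\le0\ \text{ when $x,y$ meet},\qquad |F(x,y)|\le2\mu\ \text{ otherwise}.
\]

\begin{proposition}[Flat Pairs Need High Dimension]\label{prop:flat}
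Let $2\le q\le s\le r\le q^2s$ and $N\ge(qs)^3$. If a flat pair exists, then $r\gtrsim q^2s/\log^7N$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:poly}]
Let $u,v$ satisfy \eqref{eq:def} in dimension $d$. The documents realize every sign pattern on $s$ distinct one-word queries, so these queries have linearly independent vectors and $d\ge s$. Let $T=\lceil3\log s\rceil$. The theorem holds if $q<2T$ or $d>q^2s/4$, so assume that neither is the case.

Put $q'=\lfloor q/T\rfloor$, $s'=\lfloor s/T\rfloor$ and $N=\lfloor(qs)^3/T\rfloor\ge(q's')^3$. Choose $T$ disjoint blocks of $N$ words. Draw a query and a document by sampling $q'$ and $s'$ words, respectively, from each block, independently and uniformly. They meet with probability
\[
\eta\le Tq's'/N\le 2/(qs)^2\le1/(4d).
\]

Forster's theorem \cite{forster} says that for any finite set of at least $d$ vectors in general position in $\R^d$, there is an invertible linear map after which the normalized vectors have second moment matrix $I/d$. Perturb the vectors of the document tuples into general position and apply this map. Apply its inverse transpose to the query vectors, and normalize all vectors. The signs are unchanged, and now $\E|\ip{u,v}|\ge\E\ip{u,v}^2=1/d$. Hence $\E\ip{u,v}\ge1/d-2\eta\ge1/(2d)$.

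Let $m_i$ be the largest conditional expectation of $\ip{u,v}$ obtained by fixing the query and document words in the first $i$ blocks. Since $m_0\ge1/(2d)$, $m_T\le1$ and $2^T\ge2d$, some $i<T$ has $m_{i+1}\le2m_i$. Fix words attaining $m_i$. The fixed parts are disjoint, because $m_i\ge m_0>0$.

For tuples $x,y$ from block $i+1$, let $U(x)$ and $V(y)$ be the averages of $u$ and $v$ over the later blocks. By independence, $F=\ip{U,V}$ is the conditional expectation of $\ip{u,v}$. So its mean is $\mu=m_i\ge1/(2d)$, and $F\le2\mu$. Moreover $F\le0$ when $x,y$ meet, and $F\ge-\eta\ge-\mu$ otherwise. Thus $(U,V)$ is flat. Either $d>q'^2s'$, or Proposition~\ref{prop:flat} gives $d\gtrsim q'^2s'/\log^7N$. Both imply the theorem.
\end{proof}

\paragraph{Linearizing the Document Encoder.} We turn to Proposition~\ref{prop:flat}. Averaging $V$ over permutations of its arguments preserves flatness, so assume that $V$ is symmetric. Let $\ell=\log N$, and define
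\[
V_1(b)=\E[V(y)\mid y_1=b]-\E V(y),\qquad f_x(b)=\ip{U(x),V_1(b)}.
\]
The vectors $f_x\in\R^N$ have mean zero and span a space of dimension at most $r$. The hypotheses give $q^2s/N\le1/(qs^2)\le\min(2\mu,1/s)$. Consequently $|f_x(b)|\le2(2\mu+qs/N)\le8\mu$ for $b\notin x$, while $|f_x(b)|\le2$ always.

This makes shared words negligible. Suppose that $(x,y)$ has any joint law in which the expected number of positions $j$ with $y_j\in x$ is at most $\theta q^2s/N$. Then
\begin{equation}\label{eq:meet}
\E\Big[\one\{x,y\text{ meet}\}\sum_{j=1}^s|f_x(y_j)|\Big]\le(8s\mu+2)\,\theta q^2s/N\le12\,\theta\mu .
\end{equation}
For each document $y$, define a seminorm on $\R^s$ by
\[
\norm{c}_y=\max_{x:\,x\cap y=\emptyset}\Big|\sum_{j=1}^sc_jf_x(y_j)\Big|.
\]
The next lemma says that the linear part of $V$ gives small scores even against the worst disjoint query. It extracts a linear term by polynomial approximation, as in Pisier's bound on the Rademacher projection \cite{pisier}. Razborov \cite{razborov} uses a similar truncation for quantum protocols for disjointness.

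\begin{lemma}\label{lem:linear}
For every fixed $c\in\R^s$ and uniform $y$, we have $\E\norm{c}_y\lesssim\ell^2\mu\norm{c}_\infty$.
\end{lemma}
\begin{proof}
By splitting $c$ into positive and negative parts and scaling, assume $c\in[0,1]^s$. Let $x(y)$ attain $\norm{c}_y$, and let $\varepsilon(y)$ be the sign of the corresponding sum. For $\rho\in[0,1]$, form $y'$ by keeping each $y_j$ independently with probability $\rho c_j$ and resampling it otherwise. Put $G(\rho)=\E[\varepsilon(y)F(x(y),y')]$. Only resampled words can lie in $x(y)$, so $|G(\rho)|\le2\mu+qs/N\le4\mu$.

Let $V=\sum_{S\subseteq[s]}V_S$ be the orthogonal (Efron--Stein) decomposition, in which $V_{\{j\}}(y)=V_1(y_j)$. Then $G(\rho)=\sum_kg_k\rho^k$, where
\[
g_k=\E\Big[\varepsilon(y)\Big\langle U(x(y)),\ \sum_{|S|=k}\Big(\prod_{j\in S}c_j\Big)V_S(y)\Big\rangle\Big].
\]
Orthogonality and Cauchy--Schwarz give $|g_k|\le1$, and $g_1=\E\norm{c}_y$. Truncate $G$ at degree $D=1+\lceil\log(1/\mu)\rceil\lesssim\ell$. On $[0,1/2]$ this changes $G$ by at most $2^{-D}\le\mu$. By Markov's inequality, a polynomial of degree $D$ that is bounded by $5\mu$ on $[0,1/2]$ has derivative at most $20D^2\mu$ there. Hence $g_1\le20D^2\mu$.
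\end{proof}

\paragraph{Using the Dimension.} The vector $f_x$ is typically negative on the words of $x$. In low dimension, its values at those words are linear combinations of its values at other words, and Lemma~\ref{lem:linear} limits such combinations. We bound the large and the small coefficients separately. For the small ones we need the following estimate, proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:matrix}
Let $2\le q\le s\le N$, and let $L$ be an $N\times N$ matrix. Suppose its entries are $O(\sqrt{rs}/N)$, its rows and columns have squared length $O(r/N)$, and its operator norm is $O(\sqrt{r/s})$. For independent uniform $x\in[N]^q$ and $y\in[N]^s$, the matrix $\Xi=(L_{x_m,y_j})_{m,j}$ satisfies $\norm{\Xi}\lesssim\ell\sqrt{rs}/N$ with probability at least $1-3N^{-3}$.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{prop:flat}]
We use the reweighting lemma of Cohen et al.\ \cite{cohen}. For every $N\times r$ matrix $A$ and every $\alpha>0$, there is $W=\mathrm{diag}(w)$ with $w\in[0,1]^N$ such that at most $r/\alpha$ weights differ from $1$, and the orthogonal projection $\Pi$ onto the column space of $WA$ has all diagonal entries at most $\alpha$.

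Apply it with rows $V_1(b)$ and $\alpha=8r/N$, and let $M=\Pi W$. Then $Mf_x=Wf_x$ for every $x$. Also $\norm M\le1$, the entries of $M$ are at most $\alpha$ in absolute value, and its rows and columns have squared length at most $\alpha$. For an $N\times N$ matrix $X$, define
\[
\Phi(X)=\E_x\big[\nu_x^TXf_x\big],\qquad\text{where }\ \nu_x=\sum_{m=1}^q\big(e_{x_m}-\tfrac1N\one\big).
\]

\emph{Step 1: $|\Phi(M)|$ is large.} For independent uniform $x,y$,
\[
\Phi(M)=\sum_{m=1}^q\E[w_{x_m}f_x(x_m)]-q\,\E[w_{y_1}f_x(y_1)].
\]
We have $F\le2\mu$ everywhere, and the average of $1-w_a$ is at most $1/8$. So $\E[w_{x_m}F]$ and $\E[w_{y_1}F]$ are both at least $3\mu/4$. Since $F\le0$ whenever $y_1=x_m$, we have $f_x(x_m)\le-\E_yF(x,y)$, and each term of the sum is at most $-3\mu/4$. Also $\E[w_{y_1}f_x(y_1)]=\E[w_{y_1}F]-\mu\,\E w_{y_1}\ge-\mu/4$. Therefore
\begin{equation}\label{eq:signal}
\Phi(M)\le-q\mu/2 .
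\end{equation}

\emph{Step 2: splitting $M$.} Let $\lambda=\sqrt{r/s}\ge1$. For each sign, let $H^\pm_{ab}=|M_{ab}|/\lambda$ if $\pm M_{ab}>2\alpha/\lambda$, and let $H^\pm_{ab}=0$ otherwise. The row sums $h_a$ and column sums $h'_b$ of $H^\pm$ are at most $1/2$, by the bound on squared lengths. Put
\[
Q^\pm_{ab}=\frac{(1-h_a)(1-h'_b)}{\sum_{a'}(1-h_{a'})}\in[0,2/N],\qquad P^\pm=H^\pm+Q^\pm,\qquad L=M-\lambda(P^+-P^-).
\]
The matrices $P^\pm$ are doubly stochastic, with entries at most $\alpha/\lambda+2/N\le10qs/N$. In particular $\norm L\le3\lambda$. The matrix $L$ is obtained from $M$ by zeroing the entries of absolute value above $2\alpha/\lambda$ and subtracting $\lambda(Q^+-Q^-)$. So $|L_{ab}|\le18\sqrt{rs}/N$, and the rows and columns of $L$ have squared length at most $2\alpha+8\lambda^2/N\le24r/N$. Thus Lemma~\ref{lem:matrix} applies to $L$.

\emph{Step 3: the doubly stochastic parts.} Let $P$ be $P^+$ or $P^-$. Draw $x$ uniformly. Given $x$, draw the words of $y$ independently: $y_m$ from row $x_m$ of $P$ for $m\le q$, and the others uniformly. The marginal law of $y$ is uniform. Since $\one^TPf_x=\one^Tf_x=0$,
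\[
\Phi(P)=\E\sum_{m=1}^qf_x(y_m).
\]
We have $\Pr[y_m=x_m]\le10qs/N$, and $\Pr[y_j=x_m]=1/N$ for $j\ne m$. By \eqref{eq:meet} with $\theta=11$, pairs that meet contribute $O(\mu)$. On disjoint pairs the sum has absolute value at most $\norm{\one_{[q]}}_y$. Lemma~\ref{lem:linear} now gives $|\Phi(P)|\lesssim\ell^2\mu$.

\emph{Step 4: the remaining part.} Let $x,y$ be independent and uniform, and put $c_j=(\nu_x^TL)_{y_j}$. Then
\[
\Phi(L)=\frac Ns\,\E\sum_{j=1}^sc_jf_x(y_j).
\]
Since $(N/s)|c_j|\le36q\lambda$, inequality \eqref{eq:meet} with $\theta=1/q$ shows that pairs that meet contribute $O(\lambda\mu)$. The other pairs contribute at most $(N/s)\E\norm c_y$.

Given $y$, the rows $\xi_1,\dots,\xi_q$ of $\Xi$ are independent, and $c=\sum_m(\xi_m-\E_x\xi_m)$. Let $\gamma_1,\gamma_2,\dots$ be independent standard Gaussians, and put $\Gamma(y)=\E_\gamma\norm{(\gamma_1,\dots,\gamma_s)}_y$. Then
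\[
\E_x\norm c_y\ \le\ \sqrt{2\pi}\;\E_{x,\gamma}\Big\|\sum_m\gamma_m\xi_m\Big\|_y\ \le\ \sqrt{2\pi}\;\Gamma(y)\,\E_x\norm\Xi .
\]
The first inequality is Gaussian symmetrization. The second is Jensen's inequality, because for fixed $x$ the Gaussian vector $\sum_m\gamma_m\xi_m$ has covariance $\Xi^T\Xi\preceq\norm\Xi^2I$.

Lemma~\ref{lem:linear} gives $\E\Gamma(y)\lesssim\ell^2\mu\,\E\max_{j\le s}|\gamma_j|\lesssim\ell^{5/2}\mu$. On the failure event of Lemma~\ref{lem:matrix}, we use the bounds $\Gamma(y)\le8s\mu$ and $\norm\Xi\le18s\sqrt{rs}/N$, which always hold. Altogether
\[
\E\norm c_y\lesssim\frac{\sqrt{rs}}N\big(\ell^{7/2}+s^2N^{-3}\big)\mu,\qquad\text{and so}\qquad|\Phi(L)|\lesssim\lambda\ell^{7/2}\mu .
\]
Combining \eqref{eq:signal} with Steps 3 and 4 gives $q\lesssim\lambda\ell^{7/2}$, that is, $r\gtrsim q^2s/\ell^7$.
\end{proof}

\paragraph{Exact Dimension for Large Vocabularies.} The bound from Theorem~\ref{thm:bbkp} grows with $n$, but the true dimension stabilizes.

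\begin{theorem}[Exact Dimension]\label{thm:exact}
For all $q,s\ge1$ and all $n$, we have $d(n,q,s)\le2\binom{q+s}{q}-1$. Equality holds when $n$ is sufficiently large in terms of $q$ and $s$.
\end{theorem}

For $q=1$ this is the classical value $2s+1$, and for two-word queries it is $s^2+3s+1$. The construction merges two sorted lists and runs the comparisons at separate scales. Scale separation is also used to simulate decision trees in \cite{hhp,ghis}. The lower bound is proved in Appendix~\ref{app}.

\begin{proof}[Proof of the upper bound]
Pad queries and documents with two disjoint supplies of dummy words, so that $|x|=q$ and $|y|=s$. Let $F_{0,s}=F_{q,0}=1$. For $q,s\ge1$, write $a=\max x$ and $b=\max y$, and set
\[
F_{q,s}(x,y)=t^{a-b}F_{q-1,s}(x\setminus\{a\},y)+t^{b-a}F_{q,s-1}(x,y\setminus\{b\})-\sqrt t ,
\]
where $t$ is large compared with the entries of the two earlier matrices and their reciprocals. If $a>b$, the first term determines the sign, and deleting $a$ does not change $x\cap y$. The case $b>a$ is symmetric. If $a=b$, the last term makes the entry negative. So $F_{q,s}$ has the signs in \eqref{eq:def}. The quantity $1+\operatorname{rank}F_{q,s}$ equals $2$ when $q=0$ or $s=0$, and is at most the sum of its values at $(q-1,s)$ and $(q,s-1)$. Hence it is at most $2\binom{q+s}q$.
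\end{proof}

A threshold that depends on the query costs one extra coordinate. Both theorems therefore apply to retrievers that only rank documents.

\begin{corollary}\label{cor}
Suppose that, for each query, an inner product retriever scores all matching documents above all others. Its dimension is $\Omega(q^2s/\log^{10}s)$ under the hypotheses of Theorem~\ref{thm:poly}, and at least $2\binom{q+s}q-2$ for sufficiently large $n$.
\end{corollary}

Corollary~\ref{cor} covers any retriever that reproduces the rankings of TF-IDF or BM25 with positive term weights. It also separates single vectors from the multi-vector score $\sum_i\max_j\ip{u_i,v_j}$ of \cite{colbert}. Give the words distinct unit vectors $z_a\in\R^2$, and let $\kappa=\max_{a\ne b}\ip{z_a,z_b}<1$. Encode a query word as $(z_a,1)$ and a document word as $(z_b,0)$, and add $(0,0,\kappa)$ to every document. The score is $\kappa|x|+(1-\kappa)|x\cap y|$. For $q=s=k$ and a large vocabulary, $3k+3$ real numbers per input thus do a job for which a single vector needs $\Theta(4^k/\sqrt k)$.

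\section{Open Problems}

Two ranges of the vocabulary size remain unresolved. Is $d(n,q,s)=\tilde\Theta(\min(n,q^2s))$ for $n<(qs)^3$? Our proof needs shared words to be rare enough that their scores can be ignored. At the other end, the lower bound in Theorem~\ref{thm:exact} uses Ramsey's theorem and gives no useful estimate of how large $n$ must be, so we do not know how quickly the dimension approaches its limit. The factor $\log^{10}s$ makes Theorem~\ref{thm:poly} an asymptotic statement, and a bound at practical sizes would require reducing it. Finally, our results require correctness on every pair. It would be interesting to determine the dimension when a small fraction of errors is allowed.

\appendix
\section{Deferred Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:matrix}]
Let $X_i$ be independent positive semidefinite matrices of size at most $N$, with $\norm{X_i}\le R$ and $\norm{\sum_i\E X_i}\le m$. The matrix Chernoff bound \cite{tropp} states that $\Pr[\norm{\sum_iX_i}\ge t]\le N(em/t)^{t/R}$ for $t\ge m$. So $\norm{\sum_iX_i}\le6m+4R\ell$ with probability at least $1-N^{-3}$. We use this three times.

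Let $Z$ be the $N\times s$ matrix whose column $z_j$ is column $y_j$ of $L$. For $X_j=\mathrm{diag}(z_j(a)^2)_{a\in[N]}$ we have $R,m\lesssim rs/N^2$. So every row of $Z$ has squared length $O(\ell rs/N^2)$. For $X_j=z_jz_j^T$ we have $R\lesssim r/N$ and $m=s\norm L^2/N\lesssim r/N$. So $\norm Z^2\lesssim\ell r/N$.

Fix a $y$ for which both conclusions hold. The rows $\xi_i$ of $\Xi$ are independent uniform rows of $Z$. For $X_i=\xi_i\xi_i^T$ we have $R\lesssim\ell rs/N^2$ and $m=q\norm Z^2/N\lesssim\ell qr/N^2$. Since $q\le s$, this gives $\norm\Xi^2\lesssim\ell^2rs/N^2$.
\end{proof}

We now prove the lower bound in Theorem~\ref{thm:exact}. Since $d(n,q,s)$ is nondecreasing and bounded in $n$, it equals $r=\sup_nd(n,q,s)$ for all large $n$. We find linear functions of $u(x)$ with $2\binom{q+s}q-1$ different growth rates. Each way of interleaving a document with a query gives one rate, and shared words force further rates between these.

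\paragraph{A Homogeneous Embedding.} There are an ordered field $K$ and vectors $u(x),v(y)\in K^r$, indexed by the $q$-subsets and $s$-subsets of $\Q$, that satisfy \eqref{eq:def} and are \emph{homogeneous}. This means that the sign of any integer polynomial in their coordinates depends only on the relative order of the words involved. Indeed, by Ramsey's theorem any finite set of these requirements can be met over $\R$ on part of a large vocabulary, and the compactness theorem gives all of them at once. This is the usual construction of indiscernibles \cite{em}. Bukh and Matou\v{s}ek \cite{bm} use a related analysis of growth rates for semialgebraic predicates.

For $\alpha,\beta\in K$, write $\alpha\ll\beta$ if $m|\alpha|<|\beta|$ for all integers $m$. Write $\alpha\asymp\beta$ if neither $\alpha\ll\beta$ nor $\beta\ll\alpha$, and $\alpha\sim\beta$ if $\alpha-\beta\ll\beta$.

A \emph{box} is a set of queries $B=I_1\times\dots\times I_q$, where $I_1<\dots<I_q$ are bounded intervals of $\Q$ with distinct irrational endpoints. A word is \emph{outside} $B$ if it lies in no $I_i$. Let $K_B$ be the field generated by the coordinates of the vectors whose words are all outside $B$. By homogeneity, a relation $<$, $\ll$, $\asymp$ or $\sim$ between rational expressions with coefficients in $K_B$ is preserved when words move within their intervals without changing order. Shrinking $B$ only enlarges $K_B$.

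\begin{lemma}\label{lem:cross}
Let $J$ be an open interval outside $B$, and let $y_0$ be a set of $s-1$ words outside $B$ and $J$. Let $A$ be an $r\times r$ matrix over the field generated by the vectors whose words are outside $B$ and $J$. Suppose $S(x,b)=u(x)^TA\,v(y_0\cup\{b\})$ is not identically zero on $B\times J$. Then $S(x,b)S(x',b')\sim S(x,b')S(x',b)$ for all $x,x'\in B$ and $b,b'\in J$.
\end{lemma}
\begin{proof}
By homogeneity, $S$ has a constant nonzero sign on $B\times J$. Assume $b<b'$. Choose $x^1,x^2,\dots\in B$ so that every pair $(x^k,x^l)$ with $k<l$ is ordered like $(x,x')$, and choose $b_1<b_2<\cdots$ in $J$. The ratios
\[
\frac{S(x^k,b_i)\,S(x^l,b_j)}{S(x^k,b_j)\,S(x^l,b_i)}\qquad(k<l,\ i<j)
\]
all compare in the same way with each rational number. So they have a common standard part $\chi\in[0,\infty]$. For fixed $i,j$, the ratio for $(k,l)=(1,3)$ is the product of those for $(1,2)$ and $(2,3)$, and hence $\chi\in\{0,1,\infty\}$. If $\chi=\infty$, the identity permutation dominates all other terms of $\det(S(x^k,b_i))_{k,i\le r+1}$, because undoing an inversion multiplies a term by one of these ratios. If $\chi=0$, the reversal dominates. Either case contradicts rank at most $r$. So $\chi=1$.
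\end{proof}

\paragraph{Growth Rates.} Consider the nonzero functions on $B$ that are rational in $u(x)$ with coefficients in $K_B$. By homogeneity each has constant sign. They form a multiplicative group. Let $\G$ be its quotient by the subgroup of those $h$ with $h(x)\asymp h(x')$ for all $x,x'\in B$. We write $\G$ additively and call the class $[h]$ the \emph{rate} of $h$. A rate is \emph{linear} if it contains a function $\ip{u(x),w}$ with $w\in K_B^r$.

\emph{There are at most $r$ linear rates.} Indeed, any $r+1$ such functions satisfy a nontrivial linear relation over $K_B$. At a given $x$, the two largest terms of this relation are within a factor $r$ of each other in absolute value. By homogeneity the same holds at every $x$, so two of the functions have the same rate.

Let $\G_i$ be the set of rates $[h]$ such that $h(x)\ll h(x')$ whenever $x_i<x_i'$, regardless of the other coordinates. The $2q$ sets $\pm\G_i$ are pairwise disjoint and closed under addition, and none contains $0$. Membership in $\G_i$, linearity, and equality of rates all persist when $B$ shrinks.

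\begin{lemma}\label{lem:absorb}
Let $i\ne j$ and $\epsilon,\delta\in\{\pm1\}$. Then $\epsilon\G_i+\delta\G_j\subseteq\epsilon\G_i\cup\delta\G_j$.
\end{lemma}
\begin{proof}
The argument is unchanged if we reverse the order within an interval, so take $\epsilon=\delta=1$. Let $[h]\in\G_i+\G_j$, and choose $x,x'$ with $x_i<x_i'$ and $x_j>x_j'$. After exchanging $(i,x)$ with $(j,x')$ if necessary, $|h(x)|\le|h(x')|$. Given $z,z'\in B$ with $z_i<z_i'$, choose $z''$ so that $(z,z'')$ is ordered like $(x,x')$, with $z''_i<z'_i$ and $z''_j<z'_j$. Then $|h(z)|\le|h(z'')|\ll|h(z')|$. So $[h]\in\G_i$.
\end{proof}

The \emph{pattern} of a document $y$ outside $B$ is $k=(k_1,\dots,k_q)$, where $k_i$ counts its words below $I_i$. The patterns are the $\binom{q+s}q$ integer sequences with $0\le k_1\le\dots\le k_q\le s$. Two documents with the same pattern are connected by moving one word at a time within an interval that avoids the other words and $B$. By Lemma~\ref{lem:cross}, the rate of $\ip{u(x),v(y)}$ therefore depends only on $k$. Call this linear rate $\varphi(k)$.

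\begin{lemma}[Intermediate Rates]\label{lem:mid}
Let $k$ and $k+e_i$ be patterns. After shrinking $B$, there is a linear rate $g$ with $g-\varphi(k)\in\G_i$ and $\varphi(k+e_i)-g\in\G_i$.
\end{lemma}
\begin{proof}
Take a document of pattern $k$, and delete one of its words from the gap just above $I_i$ to obtain $y_0$. Call $(x,b)\in B\times I_i$ \emph{upper}, \emph{diagonal} or \emph{lower} according as $x_i<b$, $x_i=b$ or $x_i>b$. Pairs of the same kind are ordered alike. Consider functions $S(x,b)=u(x)^TA\,v(y_0\cup\{b\})$ with $A$ a matrix over $K_B$.

If $S$ vanishes on upper pairs, then it vanishes everywhere. To see this, take $x^1,\dots,x^{r+1}$ with increasing $i$th coordinates. Let $b_l$ equal $x^l_i$ for all $l$, or let it lie just below $x^l_i$ for all $l$. In both cases the matrix $(S(x^m,b_l))$ is triangular and singular. So $S$ vanishes on diagonal pairs and on lower pairs.

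Otherwise, pick an upper pair $(x^*,b^*)$. Shrink $B$ so that its words are outside, with $x_i^*<I_i<b^*$, and put
\[
R(x,b)=S(x,b^*)\,S(x^*,b)/S(x^*,b^*).
\]
This function is nowhere zero. On every upper pair $(x,b)$ we have $S\sim R$, by Lemma~\ref{lem:cross} applied with the old $I_i$ cut between $x_i$ and $b$. The difference $S-R$ has the same form as $S$, with matrix $A-Av^*u^{*T}A/(u^{*T}Av^*)$, where $u^*=u(x^*)$ and $v^*=v(y_0\cup\{b^*\})$. This matrix has entries in the new $K_B$, and its rank is smaller than that of $A$. Starting from $A=I$ and repeating, we obtain on a smaller box
\[
\ip{u(x),v(y_0\cup\{b\})}=\sum_{l=1}^pR_l(x,b),\qquad R_l(x,b)=\sigma_l(x)\tau_l(b),\qquad p\le r .
\]
Here each $R_l$ has constant sign, each $[\sigma_l]$ is linear, and $R_1\gg R_2\gg\cdots\gg R_p$ on upper pairs.

No two terms satisfy $R_l\asymp R_m$ on lower pairs. Indeed, $\rho=R_l/R_m$ satisfies $\rho(x,b)=\rho(x,b')\rho(x',b)/\rho(x',b')$. For any $(x,b)$ we can make the three pairs on the right lower, so $\rho\asymp1$ would hold on upper pairs too. Hence a single term $R^-=\sigma^-\tau^-$ dominates on lower pairs, just as $R^+=\sigma^+\tau^+=R_1$ does on upper pairs. Both are positive, by \eqref{eq:def}.

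On diagonal pairs the sum is negative. So some negative term $R^0=\sigma^0\tau^0$ has $r|R^0|\ge\max(R^+,R^-)$ on one diagonal pair, and hence on all of them. Now let $x_i<x_i'$. For $b=x_i'$, the pair $(x,b)$ is upper and $(x',b)$ is diagonal, so $(R^0/R^+)(x,b)\ll(R^0/R^+)(x',b)$. Thus $[\sigma^0]-[\sigma^+]\in\G_i$. Taking $b=x_i$ gives $[\sigma^-]-[\sigma^0]\in\G_i$ in the same way.

Finally, choose $b^-<b^+$ in $I_i$ and shrink $I_i$ to lie between them. Then $\ip{u(x),v(y_0\cup\{b^\pm\})}\sim\sigma^\pm(x)\tau^\pm(b^\pm)$, so $[\sigma^+]=\varphi(k)$ and $[\sigma^-]=\varphi(k+e_i)$. Take $g=[\sigma^0]$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:exact}]
Apply Lemma~\ref{lem:mid} in turn to all pairs of patterns $k,k+e_i$, and work in the final box. Extend $\varphi$ to \emph{midpoints} by setting $\varphi(k+e_i/2)=g$. A half-step in direction $\pm e_i$ between a pattern and a midpoint then changes $\varphi$ by an element of $\pm\G_i$.

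Let $p\ne p'$ be patterns or midpoints that do not agree in a half-integer coordinate. They are joined by a path of half-steps that is monotone in every coordinate. To build it, round each midpoint toward the other point, and join the two resulting patterns through their coordinatewise minimum. Group the steps by coordinate, and add the groups one at a time using Lemma~\ref{lem:absorb}. This gives
\begin{equation}\label{eq:path}
\varphi(p')-\varphi(p)\in\operatorname{sgn}(p'_j-p_j)\,\G_j\quad\text{for some $j$ with }p_j'\ne p_j .
\end{equation}
So the patterns have $\binom{q+s}q$ distinct rates, and no midpoint has one of these rates. It remains to find $\binom{q+s}q-1$ midpoints with distinct rates.

Fix $z,z'\in B$ with $z_j<z_j'$ for all $j$. Write $[h]\prec[h']$ if $h(z')/h(z)\ll h'(z')/h'(z)$. This is a strict partial order on $\G$, and adding an element of any $\G_j$ increases a rate. For each pattern $k\ne0$, choose $i(k)$ so that $\varphi(k-e_{i(k)})$ is maximal among the rates of the patterns $k-e_i$. We claim that the midpoints $k-e_{i(k)}/2$ have distinct rates.

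Suppose that $k\ne k'$ give the same rate $g$. By \eqref{eq:path}, they have $i(k)=i(k')=i$ and $k_i=k_i'$. We may assume that $k'$ exceeds $k$ in some coordinate. Let $j$ be the first such coordinate. Then $j\ne i$, and $k''=k'-e_j$ is a pattern. By Lemma~\ref{lem:absorb},
\[
\varphi(k'')-g=\big(\varphi(k')-g\big)-\big(\varphi(k')-\varphi(k'')\big)\in\G_i\cup(-\G_j).
\]
Since $k_j''\ge k_j$, applying \eqref{eq:path} to $p=k-e_i/2$ and $p'=k''$ rules out $-\G_j$. Hence $\varphi(k'-e_i)\prec g\prec\varphi(k'-e_j)$, which contradicts the choice of $i(k')$.

We have found $2\binom{q+s}q-1$ distinct linear rates, so $r\ge2\binom{q+s}q-1$.
\end{proof}

\end{document}
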